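# A Short Proof of the Barrier Function Bound for Dynamic Output Feedback Barrier Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Tanaka showed that a composite barrier function of an uncertain MIMO system has an upper bound computable from inputs and outputs. This paper gives a short, self-contained proof of their result in its original setting: constant unknown parameters, bounded disturbances, and a plant and filters that start at rest. The proof uses one supporting linear functional of the barrier function and the variation of constants formula. The same functional proves the accompanying barrier pair results, with one misprinted matrix inequality corrected, so no theorem on composite Lyapunov functions has to be imported. A scalar example shows that the bound can fail for time-varying parameters, and a modified bound covers that case.

## I. Introduction

A safety controller should override the original input of a system only when the state nears the boundary of a certified region. If only inputs and outputs are measured, the barrier function describing that region cannot be evaluated. The decision must then rest on a guaranteed upper bound.

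He and Tanaka [1] solve this problem for uncertain multiple-input multiple-output (MIMO) systems. They synthesize a controller and a composite barrier function through linear matrix inequalities (LMIs). Their central result, [1, Proposition 3], then bounds this function by a sum of three computable terms. We give a simpler proof of that result and of the synthesis results leading to it.

### A. Related Works

Barrier pairs were introduced in [2]. For single-input single-output systems, [3] and [4] bound a norm barrier function by separating a parameter-affine state estimate from a disturbance error. The paper [1] extends this separation to MIMO systems, and we retain it. These are the closest proofs we know. Their filters come from adaptive control [5], [6], and the representation of a state by filtered signals that are linear in the parameters is classical [7]. More recent work treats output feedback safety through backup control barrier functions [8] and functional observers [9].

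The composite function is due to Hu and Lin [10], [11]. The proof in [1] imports its gradient formula and convex hull description from [10], and its norm property from [3]. Our Lemma 1 is an elementary instance of the known duality between the convex hull and the maximum of quadratic functions [12]. We prove it directly and do not claim it as a new fact.

The use of multipliers to certify invariant ellipsoids is standard [13]. The change of controller variables is that of Scherer, Gahinet, and Chilali [14].

### B. Contributions

1. We prove [1, Proposition 3] from two lemmas of a few lines each. The entire argument is Lemma 1, Lemma 2, and Proposition 3. As in [1], the parameters are constant and the filters start at zero. The initial plant state may lie anywhere in the error ellipsoid, and the error LMI need not be strict.
2. Lemma 1 also yields [1, Propositions 1 and 2] and the composite barrier pair of [1, Sec. III-D], after a misprint in its LMI is corrected. Each ellipsoid may have its own decay multiplier.
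3. We show that the bound of [1] is false in general for time-varying parameters, and we give a replacement.

## II. Preliminaries

This section recalls the setting of [1].

### A. Notations

For $P\succ0$, let $\|x\|_P=\sqrt{x^\top Px}$. The Cauchy–Schwarz inequality reads $|a^\top x|\le\|a\|_Q\|x\|_{Q^{-1}}$. A subscript $(j)$ selects an entry of a vector or a column of a matrix. We write $\mathrm{He}\{A\}=A+A^\top$, $S_p=[I\ \ 0]$, and $S_k=[0\ \ I]$. Tuples of vectors are stacked as columns, and $\star$ marks blocks fixed by symmetry.

To *evaluate* a matrix inequality at $\zeta$ is to multiply it by $\zeta^\top$ on the left and $\zeta$ on the right. Inputs are locally integrable, trajectories are locally absolutely continuous, and differential relations hold almost everywhere.

### B. State Model

The plant $\Sigma_p$, with state $x_p\in\mathbb R^n$, is

$$
\dot x_p=(\bar A+\Theta_y\Theta_c\bar C)x_p+\Theta_uu+w,\qquad y=\Theta_c\bar Cx_p+v. \tag{1}
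$$

Here $\bar A$ and $\bar C$ are block diagonal. Each $\bar A^{(i)}$ is an $n_i\times n_i$ lower shift matrix, and $\bar C^{(i)}=[0\ \cdots\ 0\ 1]$. The uncertain matrices satisfy

$$
\begin{aligned}
[\Theta_u\ \ \Theta_y]&=[A_u\ \ A_y]+B_h\Delta_h[C_u\ \ C_y],\\
\Theta_c^{-1}&=A_a+B_a\Delta_aC_a,\qquad \Theta_c=A_c+B_c\Delta_cC_c,
\end{aligned}
$$

where $\Delta_h,\Delta_a,\Delta_c$ are diagonal with entries in $[-1,1]$. In [1], $\Delta_c=\Delta_a$, which we do not need. Put

$$
h=(u,y),\qquad d=(w,v),\qquad \Delta=\mathrm{diag}\{\Delta_h,\Delta_a\}=\mathrm{diag}\{\delta_1,\dots,\delta_{n_\theta}\}.
$$

Throughout, $|d_{(j)}|\le\bar d_{(j)}$. Thus $d^\top Md\le\bar d^\top M\bar d$ for every diagonal $M\succeq0$.

The safety controller $\Sigma_k$ has state $x_k\in\mathbb R^n$, dynamics $\dot x_k=A_kx_k+B_ky$, and output $C_kx_k$. When $u=C_kx_k$, the state $x_{\rm CL}=(x_p,x_k)$ obeys

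$$
\dot x_{\rm CL}=A_{\rm CL}x_{\rm CL}+B_{\rm CL}\begin{bmatrix}d\\p\end{bmatrix},\qquad
q=C_{\rm CL}x_{\rm CL}+D_{\rm CL}\begin{bmatrix}d\\p\end{bmatrix}, \tag{2}
$$

where $p=\mathrm{diag}\{\Delta_h,\Delta_c\}q$, $A_p=\bar A+A_yA_c\bar C$, and

$$
\begin{aligned}
A_{\rm CL}&=\begin{bmatrix}A_p&A_uC_k\\B_kA_c\bar C&A_k\end{bmatrix},&
B_{\rm CL}&=\begin{bmatrix}I&0&B_h&A_yB_c\\0&B_k&0&B_kB_c\end{bmatrix},\\
C_{\rm CL}&=\begin{bmatrix}C_yA_c\bar C&C_uC_k\\C_c\bar C&0\end{bmatrix},&
D_{\rm CL}&=\begin{bmatrix}0&0&0&C_yB_c\\0&0&0&0\end{bmatrix}.
\end{aligned}
$$

### C. Barrier Pairs

Fix $0<\varepsilon<1$ and the constraint sets

$$
\mathcal X_s=\{x_p:|f_j^\top x_p|\le1\text{ for all }j\},\qquad
\mathcal U=\{u:|u_{(j)}|\le\bar u_{(j)}\text{ for all }j\}.
$$

**Definition 1** ([1])**.** We call $(\mathbf B,\Sigma_k)$ a *barrier pair* if

- (a) $\dot{\mathbf B}<0$ along (2) whenever $\varepsilon\le\mathbf B(x_{\rm CL})\le1$;
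- (b) $\mathbf B(x_{\rm CL})\le1$ implies $x_p\in\mathcal X_s$ and $C_kx_k\in\mathcal U$.

Given $Q_0,\dots,Q_{n_\gamma}\succ0$ of order $2n$, the *composite barrier function* is

$$
\mathbf B_{\rm C}(x)=\min_{\gamma\in\Gamma}\|x\|_{Q_\gamma^{-1}},\qquad Q_\gamma=\sum_i\gamma_iQ_i, \tag{3}
$$

where $\Gamma=\{\gamma\ge0:\sum_i\gamma_i=1\}$. The minimum exists by compactness. We set $X_0=S_pQ_0^{-1}S_p^\top$.

### D. Problem Statement

**Problem.** Show that the synthesis LMIs of [1] make $(\mathbf B_{\rm C},\Sigma_k)$ a barrier pair, and that the estimator of [1], which measures only $u$ and $y$, bounds $\mathbf B_{\rm C}(x_{\rm CL})$ from above.

## III. Barrier Pair Synthesis

We first construct a linear functional that supports $\mathbf B_{\rm C}$. We then use it to verify Definition 1. Only Lemma 1 is needed for the bound in Sec. IV-B.

### A. Barrier Function Composition

**Lemma 1.** Let $x\ne0$ and $b=\mathbf B_{\rm C}(x)$. Let $\gamma$ attain the minimum in (3), and put $\ell=Q_\gamma^{-1}x/b$. Then $\|\ell\|_{Q_i}\le1$ for every $i$, with equality if $\gamma_i>0$. Moreover,

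$$
\ell^\top x'\le\mathbf B_{\rm C}(x')\le\|x'\|_{Q_\gamma^{-1}}\quad\text{for all }x', \tag{4}
$$

with equality throughout at $x'=x$.

*Proof.* By definition, $\ell^\top x=b$ and $\ell^\top Q_\gamma\ell=1$. On $[0,1]$, the function $s\mapsto x^\top\big((1-s)Q_\gamma+sQ_i\big)^{-1}x$ is smallest at $s=0$. Its derivative there is $b^2(1-\ell^\top Q_i\ell)$, so $\ell^\top Q_i\ell\le1$. These numbers have $\gamma$-weighted mean $1$, which forces equality when $\gamma_i>0$.

It follows that $\|\ell\|_{Q_{\gamma'}}\le1$, and hence $\ell^\top x'\le\|x'\|_{Q_{\gamma'}^{-1}}$, for every $\gamma'\in\Gamma$. Minimizing over $\gamma'$ gives (4). ∎

Both outer functions in (4) have value $b$ and gradient $\ell$ at $x$. Hence $\mathbf B_{\rm C}$ is differentiable at $x$ with gradient $\ell$.

### B. LMIs for Invariance and for State and Input Limits

For diagonal multipliers $M_d\succeq0$ and $N_p\succ0$, put $\mu=\bar d^\top M_d\bar d$ and $J=\mathrm{diag}\{I,N_p\}$. The invariance condition on $Q\succ0$ is

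$$
\begin{bmatrix}
\mathrm{He}\{A_{\rm CL}Q\}+\frac{\mu}{\varepsilon^2}Q&\star&\star\\
JB_{\rm CL}^\top&-\mathrm{diag}\{M_d,N_p\}&\star\\
C_{\rm CL}Q&D_{\rm CL}J&-N_p
\end{bmatrix}\prec0. \tag{5}
$$

This is [1, (28)]. The factor $J$ after $D_{\rm CL}$ is missing from that display, but the congruence by which [1] derives it produces this factor. With $C_k^{(j)}$ denoting row $j$ of $C_k$, the state and input conditions are

$$
f_j^\top S_pQS_p^\top f_j\le1,\qquad C_k^{(j)}S_kQS_k^\top C_k^{(j)\top}\le\bar u_{(j)}^2\qquad\text{for all }j. \tag{6}
$$

**Proposition 1.** If each $Q_i$ satisfies (5), with multipliers that may depend on $i$, then $\dot{\mathbf B}_{\rm C}<0$ along (2) whenever $\mathbf B_{\rm C}\ge\varepsilon$. If each $Q_i$ also satisfies (6), then $(\mathbf B_{\rm C},\Sigma_k)$ is a barrier pair.

*Proof.* Apply Lemma 1 at $x=x_{\rm CL}$, where $b\ge\varepsilon$. Average the inequalities (5) with weights $\gamma_i$, and let $M_d,N_p,\mu$ denote the averaged multipliers. Evaluate the result at $(b\ell,d,N_p^{-1}p,N_p^{-1}q)$.

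Every term of (5) is affine in $(Q,M_d,N_p)$ except $\mu Q/\varepsilon^2$. For that term, Lemma 1 gives $\sum_i\gamma_i\mu_i\,\ell^\top Q_i\ell=\mu$. Using $bQ_\gamma\ell=x$ and (2), we obtain

$$
2b\,\ell^\top\dot x+\Big(\frac{\mu b^2}{\varepsilon^2}-d^\top M_dd\Big)+\big(q^\top N_p^{-1}q-p^\top N_p^{-1}p\big)<0.
$$

Both parentheses are nonnegative, so $\dot{\mathbf B}_{\rm C}=\ell^\top\dot x<0$.

If $\mathbf B_{\rm C}(x)\le1$ with minimizer $\gamma$, then $|a^\top x|\le\|a\|_{Q_\gamma}$ for every $a$. Since (6) passes to $Q_\gamma$, the choices $a^\top=f_j^\top S_p$ and $a^\top=C_k^{(j)}S_k$ give condition (b). ∎

### C. Barrier Pair Construction

Let $M_p=N_p^{-1}$. For any invertible $T$, congruence by $\mathrm{diag}\{T,J^{-1},M_p\}$ shows that (5) is equivalent to

$$
\begin{bmatrix}
\Omega_A&\star&\star\\
\Omega_B^\top&-\mathrm{diag}\{M_d,M_p\}&\star\\
M_p\Omega_C&M_pD_{\rm CL}&-M_p
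\end{bmatrix}\prec0, \tag{7}
$$

where

$$
\Omega_A=T^\top\Big(\mathrm{He}\{A_{\rm CL}Q\}+\frac{\mu}{\varepsilon^2}Q\Big)T,\qquad
\Omega_B=T^\top B_{\rm CL},\qquad \Omega_C=C_{\rm CL}QT. \tag{8}
$$

For $T=Q^{-1}$, this is the hypothesis of [1, Proposition 1]. That result is therefore the case $n_\gamma=0$ of Proposition 1. A second choice of $T$, taken from [14], gives [1, Proposition 2].

**Proposition 2.** Suppose that $X,Y,E,F,G$ and diagonal $M_d\succeq0$, $M_p\succ0$ satisfy $R=\begin{bmatrix}Y&I\\I&X\end{bmatrix}\succ0$ and (7), with

$$
\begin{aligned}
\Omega_A&=\mathrm{He}\left\{\begin{bmatrix}A_pY+A_uG&A_p\\E&XA_p+FA_c\bar C\end{bmatrix}\right\}+\frac{\mu}{\varepsilon^2}R,\\
\Omega_B&=\begin{bmatrix}I&0&B_h&A_yB_c\\X&F&XB_h&FB_c+XA_yB_c\end{bmatrix},\\
\Omega_C&=\begin{bmatrix}C_uG+C_yA_c\bar CY&C_yA_c\bar C\\C_c\bar CY&C_c\bar C\end{bmatrix}.
\end{aligned} \tag{9}
$$

Then there are $Q\succ0$ and $\Sigma_k$ such that $(\|\cdot\|_{Q^{-1}},\Sigma_k)$ satisfies Definition 1(a). It is a barrier pair if also, for all $j$,

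$$
f_j^\top Yf_j\le1,\qquad \begin{bmatrix}R&\star\\ [G^{(j)}\ \ 0]&\bar u_{(j)}^2\end{bmatrix}\succeq0, \tag{10}
$$

where $G^{(j)}$ is row $j$ of $G$.

*Proof.* Since $R\succ0$, both $Y$ and $Z=X-Y^{-1}$ are positive definite. Define

$$
Q=\begin{bmatrix}Y&Y\\Y&Y+Z^{-1}\end{bmatrix},\qquad T=\begin{bmatrix}I&X\\0&-Z\end{bmatrix},
$$

$$
A_k=Z^{-1}(XA_pY+XA_uG+FA_c\bar CY-E)Y^{-1},\qquad B_k=-Z^{-1}F,\qquad C_k=GY^{-1}.
$$

Then $T$ is invertible, $QT=\begin{bmatrix}Y&I\\Y&0\end{bmatrix}$, and $T^\top QT=R$. Hence $Q\succ0$, and block multiplication turns (8) into (9). Thus (5) holds.

The first condition in (10) is the first condition in (6). For $c=C_k^{(j)}S_k$, we have $cQT=[G^{(j)}\ \ 0]$. Evaluating the second condition in (10) at $(-T^{-1}c^\top,1)$ therefore gives $cQc^\top\le\bar u_{(j)}^2$. Proposition 1 yields both conclusions. ∎

## IV. Barrier Function Estimation

We now solve the estimator equations in closed form and prove the main result.

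### A. Identifier-Based Estimator

Let $B_z$ be block diagonal with blocks $B_z^{(i)}\in\mathbb R^{n_i\times1}$, and put $A_z=\bar A-B_z\bar C$. Since $\bar Cx_p=\Theta_c^{-1}(y-v)$, equation (1) becomes

$$
\dot x_p=A_zx_p+(\hat A_h+\hat B_h\Delta\hat C_h)h+(\hat A_d+\hat B_d\Delta\hat C_d)d, \tag{11}
$$

where

$$
\begin{aligned}
\hat A_h&=[A_u\ \ \ A_y+B_zA_a],&\hat B_h&=[B_h\ \ \ B_zB_a],&\hat C_h&=\begin{bmatrix}C_u&C_y\\0&C_a\end{bmatrix},\\
\hat A_d&=[I\ \ \ {-A_y}-B_zA_a],&\hat B_d&=-\hat B_h,&\hat C_d&=\begin{bmatrix}0&C_y\\0&C_a\end{bmatrix}.
\end{aligned}
$$

For a scalar signal $s$, the estimator of [1] runs the filters

$$
\dot z^{(i)}=A_z^{(i)\top}z^{(i)}+\bar C^{(i)\top}s,\qquad z^{(i)}(0)=0. \tag{12}
$$

Let $\mathcal C_i(a)$ be the matrix with columns $(A_z^{(i)\top})^ma$ for $0\le m<n_i$. The estimator forms the block diagonal matrix $\mathcal E[s]$ with blocks $\mathcal C_i(z^{(i)})\,\mathcal C_i(\bar C^{(i)\top})^{-1}$. The inverses exist because each $(\bar C^{(i)},\bar A^{(i)})$ is observable and output injection preserves observability.

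**Lemma 2.** $\displaystyle \mathcal E[s](t)^\top=\int_0^t\mathrm e^{A_z(t-\tau)}s(\tau)\,\mathrm d\tau.$

*Proof.* Fix a block, and write $A=A_z^{(i)\top}$, $c=\bar C^{(i)\top}$, and $K=\int_0^t\mathrm e^{A(t-\tau)}s(\tau)\,\mathrm d\tau$. Then $z^{(i)}=Kc$. Since $K$ commutes with $A$, we have $\mathcal C_i(z^{(i)})=K\mathcal C_i(c)$. The block of $\mathcal E[s]$ is therefore $K$. ∎

In the notation of [1], $E_{h(j)}=\mathcal E[h_{(j)}]$ and $E_{q(j)}=\mathcal E[(\hat C_hh)_{(j)}]$. The quantities computed online are

$$
\bar x_p=\sum_jE_{h(j)}^\top\hat A_{h(j)},\qquad \bar x_{\rm CL}=(\bar x_p,x_k),\qquad
g_j=E_{q(j)}^\top\hat B_{h(j)},\qquad \phi=\sum_{j=1}^{n_\theta}g_j^\top g_j.
$$

### B. Barrier Function Estimation

The next statement contains [1, Proposition 3], where $x_p(0)=0$ and the inequality in (c) is strict. It holds for every input $u$ and does not require a barrier pair.

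**Proposition 3 (main result).** Let $\Delta$ be constant, let the filters (12) start at zero, and let $\|x_p(0)\|_{X_0}\le r_e$, where $r_e>0$. Fix $t\ge0$ and $\bar r_{\rm CL},\tilde r_p\ge0$. Suppose that:

- (a) for some $\gamma\in\Gamma$, $\begin{bmatrix}\bar r_{\rm CL}^2&\star\\ \bar x_{\rm CL}&Q_\gamma\end{bmatrix}\succeq0$ at time $t$;
- (b) $\tilde r_p^2I-n_\theta\phi X_0\succeq0$ at time $t$;
- (c) for some diagonal $\hat M_d,\hat M_p\succeq0$, with $\alpha=\bar d^\top\hat M_d\bar d/r_e^2$,

$$
\begin{bmatrix}
\mathrm{He}\{X_0A_z\}+\alpha X_0&\star&\star\\
\hat A_d^\top X_0&-\hat M_d+\hat C_d^\top\hat M_p\hat C_d&\star\\
\hat B_d^\top X_0&0&-\hat M_p
\end{bmatrix}\preceq0. \tag{13}
$$

Then, at time $t$,

$$
\mathbf B_{\rm C}(x_{\rm CL})\ \le\ \mathbf B_{\rm C}(\bar x_{\rm CL})+\sum_j\|g_j\|_{X_0}+r_e\ \le\ \bar r_{\rm CL}+\tilde r_p+r_e\ =:\ \bar{\mathbf B}_{\rm C}. \tag{14}
$$

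*Proof.* The $\delta_j$ are constant, so variation of constants in (11) and Lemma 2 give

$$
x_p=\bar x_p+\sum_j\delta_jg_j+e, \tag{15}
$$

where $\dot e=A_ze+(\hat A_d+\hat B_d\Delta\hat C_d)d$ and $e(0)=x_p(0)$.

Put $V=\|e\|_{X_0}^2$ and evaluate (13) at $(e,d,\Delta\hat C_dd)$. The two terms containing $\hat M_p$ have a nonnegative sum because $|\delta_j|\le1$. Hence

$$
\dot V+\alpha V\le d^\top\hat M_dd\le\alpha r_e^2.
$$

Thus $\mathrm e^{\alpha t}(V-r_e^2)$ is nonincreasing. It is initially nonpositive, so $\|e\|_{X_0}\le r_e$.

The first inequality in (14) is trivial if $x_{\rm CL}=0$. Otherwise take $\ell$ from Lemma 1 at $x_{\rm CL}$. Since $\|\ell\|_{Q_0}\le1$, we have $\ell^\top S_p^\top a\le\|a\|_{X_0}$ for every $a$. By (15) and (4),

$$
\mathbf B_{\rm C}(x_{\rm CL})=\ell^\top\bar x_{\rm CL}+\ell^\top S_p^\top\Big(\sum_j\delta_jg_j+e\Big)
\le\mathbf B_{\rm C}(\bar x_{\rm CL})+\sum_j\|g_j\|_{X_0}+r_e.
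$$

Finally, evaluating (a) at $(1,-Q_\gamma^{-1}\bar x_{\rm CL})$ gives $\mathbf B_{\rm C}(\bar x_{\rm CL})\le\bar r_{\rm CL}$. Cauchy–Schwarz and (b) give

$$
\Big(\sum_j\|g_j\|_{X_0}\Big)^2\le n_\theta\,\phi\,\lambda_{\max}(X_0)\le\tilde r_p^2.\qquad∎
$$

The first inequality in (14) uses neither (a) nor (b). The middle expression is therefore a computable bound in its own right, and it never exceeds $\bar{\mathbf B}_{\rm C}$.

### C. Switching Logic

Assume all the hypotheses of Proposition 1, and those of Proposition 3 at every time. Let $\varepsilon\le\bar\varepsilon\le1$ and $\mathbf B_{\rm C}(x_{\rm CL}(0))\le\bar\varepsilon$. Consider any trajectory on which $u=C_kx_k$ whenever $\bar{\mathbf B}_{\rm C}\ge\bar\varepsilon$. This includes the hysteresis rule of [1].

By Lemma 1, $\mathbf B_{\rm C}$ is a supremum of linear functions with bounded gradients. It is thus Lipschitz, and locally absolutely continuous along the trajectory. Whenever $\mathbf B_{\rm C}>\bar\varepsilon$, inequality (14) shows that $\Sigma_k$ is active, and Proposition 1 gives $\dot{\mathbf B}_{\rm C}<0$. Hence $\mathbf B_{\rm C}$ never exceeds $\bar\varepsilon$. It follows that $x_p\in\mathcal X_s$ and $C_kx_k\in\mathcal U$ along the whole trajectory.

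## V. Case Study and Comparison

This section examines the role of constant parameters and compares the two proofs.

### A. A Time-Varying Parameter

Constancy of $\Delta$ is implicit in [1], where it is needed for the comparison of $E_{p(j)}$ with $E_{q(j)}$ in the proof of Lemma 3. The following example shows that it cannot be dropped. Consider

$$
\dot x_p=-x_p+(1+\delta/2)u+w,\qquad y=x_p+v,\qquad |w|,|v|\le10^{-3},
$$

with $\mathcal X_s=\mathcal U=[-1,1]$. Take $n_\gamma=0$, $Q_0=I$, $A_k=-1$, and $B_k=C_k=0$. Under $\Sigma_k$ we have $\dot{\mathbf B}_{\rm C}\le-\mathbf B_{\rm C}+10^{-3}$, so this is a barrier pair for $\varepsilon=0.01$.

With $B_z=1$, the estimator data are $A_z=-1$, $\hat A_h=\hat A_d=\hat C_h=[1\ \ 0]$, $\hat B_h=1/2$, and $\hat C_d=0$. Choose $\hat M_d=I$, $\hat M_p=1$, and $r_e=0.01$. Then $\alpha=0.02$, and the quadratic form of (13) at $(e,w,v,p)$ is

$$
-0.73e^2-(e-w)^2-v^2-(p+e/2)^2.
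$$

Condition (c) therefore holds strictly.

Start all states at zero, and apply $d=0$, $u=\mathrm e^{-t}\cos t$, and $\delta=\cos t$. Then $\bar x_p=2g_1=\mathrm e^{-t}\sin t$. At $t=\pi$, conditions (a) and (b) hold with $\bar r_{\rm CL}=\tilde r_p=0$. However,

$$
\mathbf B_{\rm C}(x_{\rm CL}(\pi))=\frac{\pi}{4}\mathrm e^{-\pi}>0.03>0.01=\bar{\mathbf B}_{\rm C}.
$$

One extra scalar filter repairs the bound for any measurable $\Delta(t)$ with $|\delta_j(t)|\le1$. Keep condition (c) and the initial conditions of Proposition 3, and define

$$
\dot\rho=-\frac\alpha2\rho+\sum_j\|\hat B_{h(j)}\|_{X_0}\,|(\hat C_hh)_{(j)}|,\qquad\rho(0)=0.
$$

The sum in (15) is now replaced by $\int_0^t\mathrm e^{A_z(t-\tau)}\hat B_h\Delta(\tau)\hat C_hh(\tau)\,\mathrm d\tau$. The upper left block of (13) gives $\|\mathrm e^{A_zt}a\|_{X_0}\le\mathrm e^{-\alpha t/2}\|a\|_{X_0}$, so this integral has $X_0$-norm at most $\rho$. The estimate of $e$ and the use of $\ell$ are unchanged. Therefore

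$$
\mathbf B_{\rm C}(x_{\rm CL})\le\mathbf B_{\rm C}(\bar x_{\rm CL})+\rho+r_e.
$$

### B. Comparison of the Proofs

Both proofs split the state into three terms and confine the disturbance error to an ellipsoid. The other steps compare as follows.

| Step in [1] | Replacement here |
|---|---|
| Convex hull, gradient, and norm results imported from [10] and [3] | One derivative in one variable (Lemma 1) |
| Unmeasurable filters $E_{p(j)}$, matrix differential equations, and their transposes ([1, Lemma 2]) | The identity $z^{(i)}=Kc$ (Lemma 2) |
| Double integrals, a matrix comparison, and a sum of Schur complements ([1, Lemma 3]), followed by an ellipsoid inclusion | One Cauchy–Schwarz inequality |
| Separate invariance arguments for quadratic and composite functions | One evaluation of an averaged LMI (Proposition 1) |

## VI. Conclusion

For constant unknown parameters and zero initial states, the barrier function bound of He and Tanaka follows from variation of constants, one differential inequality, and one supporting linear functional. The same functional proves that the composite function and the safety controller form a barrier pair under (5) and (6). For time-varying parameters the original bound can fail, and a scalar filter supplies a valid substitute.
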